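# Adaptive truncation in additive regression with arbitrary designs: optimal rates and the price of polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of choosing a separate truncation level for each component of an additive model. The design is fixed and arbitrary, the noise is Gaussian with known variance, and the components have smoothness greater than $1/2$. We show that exhaustive search attains the sum of the univariate minimax rates, when that sum is at most one, plus the usual variable selection term. The fit uses a correspondingly small number of basis functions.

Suppose that an unknown set of $s$ of the $p$ components is nonzero, with smoothness $m$. A convex hierarchical penalty followed by random truncation runs in polynomial time and attains
$$s\,n^{-2m/(2m+1)}\,(p/s)^{(2m-1)/(2m+1)},$$
provided that this rate is small and $p/s\le n^{1/2}$. Our main result is that, for rational $m$, the exponent of $p/s$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This applies to the prediction error of least squares after any polynomial-time choice of the levels. It also applies to every polynomial-time estimator that is comparably parsimonious in a fixed dictionary of polynomial size. The resulting gap exceeds every power of $\log n$, and it is a power of $n$ under the projection games conjecture. Estimators that are not parsimonious are not otherwise covered.

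## 1. Introduction and motivation

Consider the additive model
$$y_i=f^0(x_i)+\varepsilon_i,\qquad f^0(x)=\sum_{j=1}^p f^0_j(x_j)\qquad(i=1,\ldots,n),\tag{1}$$
where $x_1,\ldots,x_n\in[0,1]^p$ are fixed and the $\varepsilon_i$ are independent $N(0,1)$ variables. We identify a function with its values on the design, and write $\|v\|_n^2=n^{-1}\sum_i v_i^2$.

Given basis functions $\psi_1,\psi_2,\ldots$, let $V_{j,k}\subseteq\mathbb R^n$ be the span of $\psi_1(x_j),\ldots,\psi_k(x_j)$, with $V_{j,0}=\{0\}$. For truncation levels $K\in\{0,\ldots,n\}^p$, the projection estimator is $P_Ky$, where $P_K$ projects orthogonally onto $V_K=\sum_jV_{j,K_j}$.

Haris, Shojaie & Simon (2019) ask for an estimator with three properties. It should be adaptive, giving each component the complexity it needs. It should be parsimonious, using few basis functions. It should also be scalable. Their ideal is least squares with a penalty on $|K|=\sum_jK_j$. They regard this as infeasible and replace it by a convex hierarchical penalty. Their fast rate assumes a compatibility condition on the design and is governed by the least smooth component. Without compatibility, their bound is the square root of the univariate rate, multiplied by the number of nonzero components.

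This leaves three questions. How good is the ideal estimator when the covariates are strongly dependent? How much does convex relaxation lose? Could a different efficient algorithm lose less? In this manuscript we answer all three, for the worst case over designs.

To measure accuracy and parsimony together, let $\|h\|_0$ be the number of basis functions used by an additive fit $h$, and put
$$\mathcal L(h)=\|h-f^0\|_n^2+\|h\|_0/n.$$
Let $\mathcal H(m)$ be the unit Hölder ball of order $m>1/2$ on $[0,1]$. Let $\mathcal F(p,s,m)$ be the class of additive functions with at most $s$ nonzero components, each in $\mathcal H(m)$. Two rates arise:
$$\rho^*_n=s\,n^{-2m/(2m+1)},\qquad \rho_n=\rho_n^*\,(p/s)^{(2m-1)/(2m+1)}.\tag{2}$$

For $p\le n^{1/4}$, large $n$ and the polynomial basis, our results are as follows.

1. Exhaustive search has $E\mathcal L=O(\rho_n^*)$ on every design. So does a polynomial-time estimator that is told which components are nonzero and how smooth they are.
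2. Without that information, a polynomial-time estimator has $E\mathcal L=O(\rho_n)$ on every design.
3. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time estimator has worst-case $E\mathcal L$ at least of order $\rho_n/\log^4n$, along sequences on which $p/s$ exceeds any given power of $\log n$. Here $m$ is rational, and the estimator may use any fixed dictionary of polynomial size.

Any comparably parsimonious estimator that runs in polynomial time must therefore pay for adaptation, and the exponent of the price is exactly $(2m-1)/(2m+1)$. The optimal exponent is attained by the penalty of Haris et al. at the boundary order $1/2$, which their theory excludes.

## 2. Methodology

### 2.1 The exhaustive estimator

Let $s(K)$ be the number of nonzero entries of $K$. With $\lambda=12/n$ and $0\log\infty=0$, define
$$\operatorname{pen}(K)=|K|+s(K)\log\{ep/s(K)\},\qquad \operatorname{Crit}(K)=\|y-P_Ky\|_n^2+\lambda\operatorname{pen}(K).\tag{3}$$
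The exhaustive estimator is $\hat f^{\rm ex}=P_{\hat K}y$, where $\hat K$ minimizes (3). The logarithmic term matters only in very sparse models.

It is not obvious that this estimator is optimal. Suppose each of $s$ components is truncated at level $k$, with error $k^{-m}$. On a dependent design the errors can align, and the squared bias is then $s^2k^{-2m}$ rather than $sk^{-2m}$. We shall see that unequal levels remove this alignment. They are useful even when all components are equally smooth.

### 2.2 The convex proposal

For each $j$, apply the Gram–Schmidt process to $\psi_1(x_j),\ldots,\psi_n(x_j)$ in the empirical norm. This gives vectors $u_{j1},\ldots,u_{jn}$, with $u_{jk}=0$ if the $k$th function is redundant. Write $f_\beta=\sum_{j,k}\beta_{jk}u_{jk}$.

Fix base levels $K^0$, below which coefficients are not penalized. Define
$$T_{jk}=\Big(\sum_{l\ge K_j^0+k}\beta_{jl}^2\Big)^{1/2},\qquad \Omega(\beta)=\sum_{j=1}^p\sum_{k\ge1}\{k^{1/2}-(k-1)^{1/2}\}T_{jk}.$$
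Apart from the base levels, this is the hierarchical penalty with weights $k^m-(k-1)^m$ at $m=1/2$. We solve
$$\hat\beta\in\arg\min_\beta\ \|y-f_\beta\|_n^2+4\lambda^{1/2}\Omega(\beta).\tag{4}$$

Coefficients are converted to truncation levels at random. Draw independent uniform variables $U_1,\ldots,U_p$ on $(0,1)$ and set
$$\pi_{jk}=\min\{1,\ T_{jk}/(\lambda k)^{1/2}\},\qquad K_j=K_j^0+\#\{k:U_j<\pi_{jk}\}.\tag{5}$$
The estimator is $P_Ky$, with $K$ computed from $\hat\beta$. The next lemma explains in what sense (4) relaxes (3).

**Lemma 1 (Random truncation).** *For every design, every $y$, every $K^0$ and every $\beta$, the levels (5) satisfy*
$$E_U\big(\|y-P_Ky\|_n^2+\lambda|K|\big)\le\|y-f_\beta\|_n^2+4\lambda^{1/2}\Omega(\beta)+\lambda|K^0|.$$

When nothing is known about the components, we run this procedure with $K^0=(k,\ldots,k)$ for each $k\le n$. We keep the resulting $K$ with the smallest value of (3), and call the fit $\hat f^{\rm cvx}$.

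### 2.3 Relationship to existing methods

Raskutti et al. (2012) and Yang & Tokdar (2015) obtain minimax rates for sparse additive models under independence or related assumptions. The rate in Theorem 1 below is of their form. Sadhanala & Tibshirani (2019) and Ferrere et al. (2026) obtain rates linear in $p$ under bounds on the joint density. Tan & Zhang (2019) give fast rates under compatibility and slow rates without it. The multi-resolution group lasso of Yao & Zhang (2020) adapts to unknown smoothness under a compatibility-type condition. Suzuki (2012) avoids design conditions by using Gaussian process priors, whose fits are not parsimonious.

For linear regression, Zhang et al. (2014) prove a conditional lower bound for polynomial-time estimators that return exactly sparse vectors. Foster et al. (2015) allow the sparsity to be inflated. These bounds do not settle our question. A linear model in $p$ covariates can be fitted with risk $p/n$, which is negligible in our hard instances. Our lower bound also identifies a rate that an algorithm attains.

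Lemma 1 combines Maurey's sampling argument (Pisier, 1981) with the unbiased random truncation of McLeish (2011) and Rhee & Glynn (2015). A variational form of nested penalties, similar to the one behind (5), is due to Micchelli et al. (2013). The risk bounds use the model selection argument of Birgé & Massart (2001).

Encoding label cover by linear equations goes back to Arora et al. (1997). Guruswami et al. (2016) compose such equations with linear forms. Our forms resemble the count sketch of Charikar et al. (2004). Attaching random strings to variables, so that using a variable costs description length, is an idea of Hirahara (2022).

**Table 1.** Worst-case rates over designs, as multiples of $\rho_n^*$, for $p\le n^{1/4}$.

| Method | Polynomial time | Multiple of $\rho_n^*$ |
|---|---|---|
| Best common level, $s=p$ (Proposition 1) | yes | at least $p^{1/(2m+1)}$ |
| Exhaustive search (Theorem 1) | no | $1$ |
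| Convex, components and smoothness known (Theorem 2) | yes | $1$ |
| Convex, neither known (Theorem 2) | yes | $(p/s)^{(2m-1)/(2m+1)}$ |
| Any efficient estimator, loss $\mathcal L$ (Theorem 4) | yes | at least $(p/s)^{(2m-1)/(2m+1)}/\log^4n$ |

The lower bounds hold along the sequences, and under the assumptions, given in the cited results.

## 3. Computational considerations and extensions

Problem (4) is a second order cone program of polynomial size. It is enough to solve it to within $1/n$ in objective value, which takes polynomial time. The Gram–Schmidt step, the rounding and the final projection do too.

The upper bounds use only that the spaces $V_{j,k}$ are nested in $k$ and have dimension at most $k$. They therefore also cover bases that depend on the design, and components that depend on several covariates.

For the lower bound we allow a much larger class of estimators. Fix $B\ge1$. For each $n$, let $\mathcal D_n$ be any set of at most $n^B$ functions on $[0,1]$, chosen before the data are seen. It may contain polynomials, wavelets and splines with knots on a fine grid, all at once.

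A *polynomial-time dictionary estimator* is a randomized polynomial-time algorithm. It receives the design, $y$, $s$ and $m$. It returns a list of terms $\psi(x_j)$ with $\psi\in\mathcal D_n$, together with the fitted values of a linear combination $\hat f$ of them. The length of the list is $\|\hat f\|_0$. No hierarchy is required, and the coefficients are unrestricted. Responses are read to polynomially many bits, and fitted values are needed only to within $1/n$.

## 4. Theoretical results

### 4.1 Summary of theoretical contributions

Section 4.2 gives the upper bounds and shows that unequal levels are needed. Section 4.3 recalls the hardness of label cover and converts it into a quantitative statement about linear equations. Section 4.4 gives the main result. Proofs are in the appendices.

### 4.2 Rates for arbitrary designs

Let $S$ be the set of nonzero components, with $s=|S|\ge1$. We assume that, for constants $M$ and $m_0>1/2$ and orders $m_j\ge m_0$,
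$$\min_{v\in V_{j,k}}\|f_j^0-v\|_n\le M(k+1)^{-m_j}\qquad(j\in S;\ k=0,\ldots,n).\tag{6}$$
By Jackson's theorem, (6) holds on every design for the polynomial basis when $f_j^0\in\mathcal H(m_j)$ and the $m_j$ are bounded. It holds for the trigonometric basis when the components are also periodic. It also holds whenever the order-$m_j$ penalty of Haris et al., evaluated at $f_j^0$, is at most $M$. In this subsection $C$ depends only on $M$ and $m_0$.

**Theorem 1.** *Assume (1) and (6), and suppose that $R=\sum_{j\in S}n^{-2m_j/(2m_j+1)}\le1$. Then, for every design,*
$$E\mathcal L(\hat f^{\rm ex})\le C\Big\{R+\frac{s\log(ep/s)}{n}\Big\}.$$

Each component contributes its own univariate rate. The expected number of basis functions is at most a constant times $\sum_{j\in S}n^{1/(2m_j+1)}+s\log(ep/s)$.

The restriction on $m_0$ is natural. If all $p$ covariates coincide on a regular grid, the model contains a Hölder ball of radius $p$. Its minimax rate $p^{2/(2m+1)}n^{-2m/(2m+1)}$ grows faster than linearly in $p$ when $m<1/2$.

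**Theorem 2.** *Assume (1) and (6). The following hold for every design.*

*(a) Apply (4) and (5) to the covariates in $S$, with $K^0_j=\lceil n^{1/(2m_j+1)}\rceil$. If $R\le1$, the fit satisfies the bound of Theorem 1.*

*(b) Let*
$$R'=\min_{1\le k\le n}\Big\{\frac{pk}{n}+n^{-1/2}\sum_{j\in S}k^{1/2-m_j}\Big\}.$$
*If $R'\le1$, then $E\mathcal L(\hat f^{\rm cvx})\le CR'$.*

Suppose that $m_j\equiv m$ and $p/s\le n^{1/2}$. Taking $k=\lceil(ns^2/p^2)^{1/(2m+1)}\rceil$ gives $R'\le3\rho_n$. Hence $\hat f^{\rm cvx}$ attains $\rho_n$ whenever $\rho_n\le1/3$, without knowing $S$, $s$ or $m$.

The next proposition concerns a common truncation level, as used by Ravikumar et al. (2009). Least squares with a common level is polynomially suboptimal, even when the level and the selected covariates are chosen with knowledge of $f^0$.

**Proposition 1.** *Use the basis $1,\cos2\pi x,\sin2\pi x,\ldots$. Let $m>1/2$, let $d\ge3$ be prime, and let $p\le\min(d,d^{2m-1})$. There are a design with $n\asymp d^{2m+1}/p$ and periodic components in $\mathcal H(m)$ with the following property. For every fixed $K$ whose nonzero entries are all equal,*
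$$E\|P_Ky-f^0\|_n^2\ge c\,p^{1+1/(2m+1)}n^{-2m/(2m+1)},$$
*where $c>0$ depends only on $m$.*

### 4.3 Label cover and linear equations

A label cover instance of size $N$ is a bipartite graph with at most $N$ edges and no isolated vertices. It has a label set $\{0,1\}^\ell$ with $2^\ell\le N$. Each edge $e=(u,v)$ carries a map $\phi_e$ from labels to labels. A labelling satisfies $e$ if $\phi_e$ sends the label of $u$ to the label of $v$. The value of the instance is the largest fraction of edges that one labelling satisfies.

Let $\mathrm{LC}(\delta)$ be the problem of distinguishing value $1$ from value at most $\delta$. We use the following known results.

**Theorem 3.** *(a) (Dinur & Steurer, 2014.) For every $A>0$, the problem $\mathrm{LC}\{(\log N)^{-A}\}$ is NP-hard.*

*(b) (Arora et al., 1998; Raz, 1998.) For every $\gamma<1$, the problem $\mathrm{LC}[\exp\{-(\log N)^\gamma\}]$ is NP-hard under quasi-polynomial-time reductions.*

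The projection games conjecture (Moshkovitz, 2015) implies that $\mathrm{LC}(N^{-\gamma})$ is NP-hard for some $\gamma>0$.

To match Theorem 2, an arbitrary gap in sparsity is not enough. We need a system whose solutions are either sparse, or have a constant fraction of entries about as large as the density of a sparse solution. Put $L=2\ell+1$.

**Lemma 2.** *Let $\tau$ be a negative power of two with $1/N\le\tau\le1/(4L)$. From a label cover instance one can construct, in randomized polynomial time, a power of two $r\in[N^5,2N^5)$, a matrix $G\in\{0,\pm1\}^{2r\times r}$ and a vector $\omega\in\{0,1\}^{2r}$. With probability tending to one as $N\to\infty$, they have these properties.*

*(i) If the value is $1$, then $Gz=\omega$ has a solution with $\|z\|_\infty\le L$ and at most $3L\tau r$ nonzero entries.*

*(ii) If the value is at most $\tau^2$, then every $z\in\mathbb R^r$ with $\|Gz-\omega\|_\infty\le\tau/2$ has at least $r/12$ entries of absolute value at least $\tau/2$.*

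### 4.4 The price of polynomial time

We consider three complexity assumptions. Each comes with a function $g$, which will be the size of $p/s$.

- **(H1)** $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Here $g(n)=(\log n)^A$, for any integer $A\ge1$.
- **(H2)** NP has no randomized quasi-polynomial-time algorithms. Here $g(n)=\exp\{(\log n)^\gamma\}$, for any rational $\gamma\in(0,1)$.
- **(H3)** $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and the projection games conjecture holds. Here $g(n)=n^\gamma$, for any sufficiently small rational $\gamma>0$.

**Theorem 4.** *Fix a rational $m>1/2$ and $B\ge1$, and assume one of (H1)–(H3). There are constants $c>0$ and $C_0$, depending only on $m$ and $B$, such that the following hold.*

*(a) For every polynomial-time dictionary estimator $\hat f$, there are arbitrarily large $n$, integers $s\le p\le n^{1/4}$ with $g(n)\le p/s\le2g(n^{C_0})$, a design, and $f^0\in\mathcal F(p,s,m)$, for which*
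$$E\mathcal L(\hat f)\ge\frac{c}{\log^4n}\ s\,n^{-2m/(2m+1)}\Big(\frac ps\Big)^{(2m-1)/(2m+1)}.\tag{7}$$

*(b) Let $\hat f=P_{\hat K}y$, for any fixed basis and any choice of $\hat K$ such that $\hat f$ is computed in randomized polynomial time. Then the same conclusion holds with $\mathcal L(\hat f)$ replaced by the prediction error $\|\hat f-f^0\|_n^2$.*

Part (b) covers every efficient way of tuning the projection estimator. Examples are stepwise search, cross-validation over polynomially many candidates, and refitting after a convex penalty.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $m>1/2$ be rational. Consider the exponents $a\ge0$ for which some polynomial-time dictionary estimator has*
$$E\mathcal L\le\rho_n^*\,(p/s)^a(\log n)^{O(1)}$$
*uniformly over designs, $s\le p\le n^{1/4}$ and $\mathcal F(p,s,m)$, for all large $n$. The smallest such exponent is $(2m-1)/(2m+1)$. Without the restriction on running time it is zero.*

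The corollary follows from Theorems 1 and 2(b), and from Theorem 4(a) with $A$ large.

The gap is a price for adapting to smoothness, and it does not depend on any component being exactly zero. Suppose the other $p-s$ components are only known to lie in $\mathcal H(m')$, with $m'>m$. If $p/s$ is at most a sufficiently small power of $n$, Theorems 1 and 2(b) still give $\rho_n^*$ and $\rho_n$. The class has only grown, so (7) still holds.

The construction also says something about linear models. If $X$ has entries in $[-1,1]$ and $\|\beta\|_1\le s$, Maurey's argument finds, from $X$ and $X\beta$, a $k$-term approximation with expected squared error at most $s^2/k$. This is essentially the best an efficient algorithm can do, even when an exact sparse representation exists and $k$ is proportional to $p$.

**Proposition 2.** *Assume one of (H1)–(H3). Consider inputs $X\in\{0,\pm1\}^{2p\times p}$, $s\le p/g(p)$ and $X\beta$, where $\beta\in[-1,1]^p$ has at most $s$ nonzero entries. For a constant $c>0$, no randomized polynomial-time algorithm finds on every such input, with probability $0.9$, a vector $b$ with fewer than $p/24$ nonzero entries and*
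$$\|Xb-X\beta\|_n^2\le c\,s^2/(p\log^4p).$$

Three limitations remain. The hard designs are highly degenerate, as they must be in view of the results under compatibility. A gap that is a power of $n$ needs (H3). Finally, we do not know whether an efficient estimator can attain $\rho_n^*$ in prediction error alone by giving up parsimony.

## Appendix A. Proofs for the upper bounds

### A.1 Proof of Lemma 1

The sequence $\pi_{jk}$ is nonincreasing in $k$. Hence $K_j\ge K_j^0+k$ exactly when $U_j<\pi_{jk}$. Define
$$\tilde f_j=\sum_{l\le K_j^0}\beta_{jl}u_{jl}+\sum_{k:\,\pi_{jk}>0}\frac{1(U_j<\pi_{jk})}{\pi_{jk}}\,\beta_{j,K_j^0+k}\,u_{j,K_j^0+k}.$$
Then $\tilde f=\sum_j\tilde f_j$ lies in $V_K$. It has mean $f_\beta$, because a coefficient with $\pi_{jk}=0$ is zero.

The $\tilde f_j$ are independent, so their variances add, whatever the angles between the spaces. For fixed $j$ the vectors $u_{jl}$ are orthogonal with norm at most one. Therefore
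$$E_U\|\tilde f-f_\beta\|_n^2\le\sum_{j,k:\,\pi_{jk}>0}(T_{jk}^2-T_{j,k+1}^2)(\pi_{jk}^{-1}-1).$$
Now $T_{jk}^2-T_{j,k+1}^2\le2T_{jk}(T_{jk}-T_{j,k+1})$ and $\pi_{jk}^{-1}-1\le(\lambda k)^{1/2}/T_{jk}$. Summation by parts gives
$$E_U\|\tilde f-f_\beta\|_n^2\le2\lambda^{1/2}\sum_{j,k}k^{1/2}(T_{jk}-T_{j,k+1})=2\lambda^{1/2}\Omega(\beta).$$

Since $k^{-1/2}\le2\{k^{1/2}-(k-1)^{1/2}\}$, we also have
$$\lambda E_U(|K|-|K^0|)=\lambda\sum_{j,k}\pi_{jk}\le2\lambda^{1/2}\Omega(\beta).$$
Finally,
$$E_U\|y-P_Ky\|_n^2\le E_U\|y-\tilde f\|_n^2=\|y-f_\beta\|_n^2+E_U\|\tilde f-f_\beta\|_n^2.$$
Adding these bounds proves the lemma. ∎

### A.2 From the criterion to the loss

**Lemma 3.** *For any random $\hat K$,*
$$E\mathcal L(P_{\hat K}y)\le2E\{\operatorname{Crit}(\hat K)-\|\varepsilon\|_n^2\}+20/n.$$

*Proof.* Let $\chi_K^2$ be the squared Euclidean norm of the projection of $\varepsilon$ onto $V_K+\mathbb Rf^0$. Then $E\exp(\chi_K^2/4)\le2^{(|K|+1)/2}$. Since $\binom pt\le(ep/t)^t$,
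$$\sum_Ke^{-\operatorname{pen}(K)}\le\sum_{t\ge0}(e-1)^{-t}<2.4.$$
Put $Z=\max_K\{\chi_K^2-5.5\operatorname{pen}(K)\}$. Because $5.5/4-(\log2)/2>1$, we get $Ee^{Z/4}\le2.4\sqrt2$. Jensen's inequality gives $EZ\le5$.

For $\hat f=P_{\hat K}y$,
$$\|y-\hat f\|_n^2-\|\varepsilon\|_n^2=\|\hat f-f^0\|_n^2-2\langle\varepsilon,\hat f-f^0\rangle_n\ge\tfrac12\|\hat f-f^0\|_n^2-2\chi^2_{\hat K}/n.$$
Adding $12\operatorname{pen}(\hat K)/n$ gives
$$\operatorname{Crit}(\hat K)-\|\varepsilon\|_n^2\ge\tfrac12\|\hat f-f^0\|_n^2+\operatorname{pen}(\hat K)/n-2Z/n.$$
Take expectations and use $\|\hat f\|_0\le\operatorname{pen}(\hat K)$. ∎

### A.3 Proofs of Theorems 1 and 2

Let $\beta^*_j$ be the coefficients of the projection of $f_j^0$ onto $V_{j,n}$. Suppose $1\le K_j^0\le n$ for $j\in S$. By (6), $T_{jk}\le M(K_j^0+k)^{-m_j}$ at $\beta^*$. Split the sum over $k$ at $K_j^0$ to obtain
$$\Omega(\beta^*)\le M\sum_{j\in S}\sum_{k\ge1}k^{-1/2}(K_j^0+k)^{-m_j}\le M\Big(2+\frac1{m_0-1/2}\Big)\sum_{j\in S}(K_j^0)^{1/2-m_j}.$$
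Write $W=n^{-1/2}\sum_{j\in S}(K_j^0)^{1/2-m_j}$. Then $\|f_{\beta^*}-f^0\|_n\le M\sum_{j\in S}n^{-m_j}\le MW$. When $W\le1$, it follows that
$$E\{\|y-f_{\beta^*}\|_n^2-\|\varepsilon\|_n^2\}+4\lambda^{1/2}\Omega(\beta^*)\le CW.\tag{8}$$

Apply Lemma 1 to $\hat\beta$, and compare the objective (4) at $\hat\beta$ and at $\beta^*$. If the procedure uses $t$ covariates, including all those in $S$, then $s(K)\le t$. The function $t\log(ep/t)$ increases on $[0,p]$. Allowing an optimization error of $1/n$, (8) gives
$$E\{\operatorname{Crit}(K)-\|\varepsilon\|_n^2\}\le CW+\lambda|K^0|+\lambda t\log(ep/t)+1/n.\tag{9}$$

For Theorem 2(a), we have $t=s$, $W\le R$ and $|K^0|/n\le2R$. Lemma 3 completes the proof. The exhaustive estimator has a criterion value no larger, which proves Theorem 1.

For Theorem 2(b), use (9) with $t=p$ and with the common base level that attains $R'$. Then $W\le R'$, and $t\log(ep/t)=p\le|K^0|\le nR'$. Selecting among base levels can only reduce the criterion. Lemma 3 again completes the proof. ∎

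### A.4 Proof of Proposition 1

For $w\in\{0,1/2\}$ and $t,t'\in\mathbb Z_d$, take the point with coordinates
$$x_j=\{w+(t+jt'\bmod d)\}/d.$$
Repeat each point $\lceil d^{2m-1}/p\rceil$ times. Given $w$, the covariates are pairwise independent under the empirical measure. Every basis function with frequency between $1$ and $d-1$ has conditional mean zero.

Let $f_j^0(x)=c_1(\cos2\pi x+d^{-m}\cos2\pi dx)$, with $c_1$ small enough that $f_j^0\in\mathcal H(m)$. On the design, $\cos2\pi dx_j=\cos2\pi w=\pm1$ for every $j$. There are three cases.

- The common level is below $2d$. Then $V_K$ is orthogonal to $\cos2\pi w$, and the squared bias is at least $c_1^2p^2d^{-2m}$.
- At least half of the covariates are omitted. Their functions $\cos2\pi x_j$ are orthogonal to $V_K$ and to each other. The squared bias is at least $c_1^2p/4\ge c_1^2p^2d^{-2m}/4$.
- Otherwise $\dim V_K\ge p(d-1)/2$, and the variance is at least $p(d-1)/(2n)$.

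Since $n\asymp d^{2m+1}/p$, each bound has the stated order. ∎

## Appendix B. Proof of Lemma 2

### B.1 A tree for each edge

Introduce a variable $c_{u,\sigma}$ for every vertex $u$ and label $\sigma$. For each edge $e=(u,v)$, take the complete binary tree whose nodes are the strings of length at most $2\ell$. Its nodes carry variables as follows.

- A node $\sigma$ at depth $\ell$ carries $c_{v,\sigma}$.
- A leaf $\sigma\sigma'$, with $\sigma,\sigma'\in\{0,1\}^\ell$, carries $c_{u,\sigma'}$ if $\phi_e(\sigma')=\sigma$. Otherwise it carries the constant $0$.
- Every other node carries a new variable.

No variable occurs twice in one tree. Every variable of $u$ and of $v$ occurs in the tree of $e$.

The *tree equations* say that each root equals $1$ and that each internal node equals the sum of its two children. There are at most $N^3$ equations, in $r_0\le2N^3$ variables.

Suppose a labelling satisfies every edge. In the tree of $(u,v)$, put $1$ on the path to the leaf formed by the labels of $v$ and $u$, and put $0$ elsewhere. This is consistent across trees and solves the equations. Each tree has $L$ nonzero nodes.

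Now suppose the value is at most $\tau^2$, and let $c$ satisfy each tree equation to within $\tau/2$. Call a node *heavy* if its absolute value is at least $\tau$. Call a tree *crowded* if it has more than $1/(4\tau)$ heavy nodes. We claim that
$$\text{at least a fraction }15/16\text{ of the trees are crowded.}\tag{10}$$

Consider a tree that is not crowded. Its root is heavy. Let $\mathcal T$ be the set of nodes joined to the root by a path of heavy nodes. Suppose $\mathcal T$ contains no leaf. Then exactly $|\mathcal T|+1$ children of nodes in $\mathcal T$ lie outside $\mathcal T$, and none of them is heavy. Summing the root equation and the equations at the nodes of $\mathcal T$ gives
$$1\le(|\mathcal T|+1)\tau/2+(|\mathcal T|+1)\tau\le3/8+3\tau/2<1,$$
a contradiction.

So some path from the root to a leaf is heavy. It passes through heavy variables $c_{v,\sigma}$ and $c_{u,\sigma'}$ with $\phi_e(\sigma')=\sigma$. Moreover, $u$ and $v$ each have at most $1/(4\tau)$ heavy labels.

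Let every vertex independently choose one of its heavy labels uniformly at random, or any label if it has none. Each edge whose tree is not crowded is satisfied with probability at least $16\tau^2$. Since the value is at most $\tau^2$, (10) follows.

### B.2 Random linear forms

Let $r$ be the power of two in $[N^5,2N^5)$. Draw $r-r_0$ independent vectors $h_l\in\{0,\pm1\}^{r_0}$ as follows. Choose an edge uniformly. Independently give each variable in its tree the coefficient $+1$ with probability $\tau/2$, $-1$ with probability $\tau/2$, and $0$ otherwise. All other coefficients are zero.

The unknown is $z=(c,w)\in\mathbb R^r$. The system consists of the tree equations and the equations $w_l=h_l^\top c$. Pad it to $2r$ equations with copies of $0=0$.

In case (i), take the solution $c$ above. Then $|h_l^\top c|\le L$, and $h_l^\top c\ne0$ with probability at most $L\tau$. By Chernoff's bound, with probability tending to one at most $2L\tau r$ of the $w_l$ are nonzero. Since $r_0\le\tau r$, this proves (i).

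In case (ii), fix $c$ satisfying (10). With probability at least $(15/16)(1-e^{-1/4})$, the vector $h_l$ gives a nonzero coefficient to some heavy variable. Condition on the support of $h_l$ and on the other signs. For at least one of the two signs of that coefficient, $|h_l^\top c|\ge\tau$. Hence
$$\operatorname{pr}(|h_l^\top c|\ge\tau)\ge(15/32)(1-e^{-1/4})>1/10.$$

The sets $\{h:|h^\top c|\ge\tau\}$, for $c\in\mathbb R^{r_0}$, are unions of two half-spaces. They form a class of Vapnik–Chervonenkis dimension $O(r_0)=o(r)$, so empirical frequencies converge to probabilities uniformly in $c$. With probability tending to one, every $c$ satisfying (10) therefore has $|h_l^\top c|\ge\tau$ for at least $r/12$ indices $l$. For these indices, $|w_l-h_l^\top c|\le\tau/2$ implies $|w_l|\ge\tau/2$. This proves (ii). ∎

## Appendix C. Proofs of Proposition 2 and Theorem 4

### C.1 A linear design

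Take $G$ and $\omega$ from Lemma 2, and put
$$Q=2r^2,\qquad p=rQ,\qquad s=3L\tau p.$$
Index the covariates by pairs $j=(l,q)$, with $l\le r$ and $q\le Q$. Thus each unknown has a block of $Q$ copies. For $b\in\mathbb R^p$, let $\bar b\in\mathbb R^r$ be the vector of block means.

Fix an amplitude $\alpha>0$. We form a list $\mathcal R$ of $2p$ vectors $a\in\{0,\pm1\}^p$, each with a target $\theta(a)$.

- Take the Kronecker product of the Sylvester–Hadamard matrices of orders $r$ and $Q$. Include its $p-r$ rows whose second factor is not constant, and add $r$ zero vectors. These have target $0$.
- For each $i\le2r$, include $r^2$ copies of the vector $a_{(l,q)}=G_{il}$. These have target $\alpha Q\omega_i$.

The Hadamard rows are orthogonal and have squared norm $p$. They span the vectors whose block means vanish. A vector of the second kind has $a^\top b=Q(G\bar b)_i$. Consequently
$$\frac1{2p}\sum_{a\in\mathcal R}\{a^\top b-\theta(a)\}^2=\frac12\mathcal E(b),\qquad \mathcal E(b)=\sum_{l,q}(b_{(l,q)}-\bar b_l)^2+p\,\|G\bar b-\alpha\omega\|_2^2.\tag{11}$$

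In case (i) of Lemma 2, the vector $b^*_{(l,q)}=\alpha z_l$ has $\mathcal E(b^*)=0$. It has at most $s$ nonzero entries, each bounded by $\alpha L$. For case (ii), put $\kappa=1/768$ and let $\operatorname{sign}(0)=0$.

**Lemma 4.** *In case (ii) of Lemma 2, if $\mathcal E(b)\le4\kappa p\alpha^2\tau^2$, then*
$$\sum_l\Big|\sum_q\operatorname{sign}(b_{(l,q)})\Big|\ge p/24.$$

*Proof.* The second term of $\mathcal E$ gives $\|G\bar b/\alpha-\omega\|_\infty\le\tau/2$. So at least $r/12$ blocks have $|\bar b_l|\ge\alpha\tau/2$. In such a block, an entry whose sign differs from that of $\bar b_l$ contributes at least $\alpha^2\tau^2/4$ to the first term of $\mathcal E$. There are at most $16\kappa p=p/48$ such entries in total. The sum is therefore at least $p/12-2p/48=p/24$. ∎

### C.2 Choice of $\tau$ and proof of Proposition 2

We have $N\le p\le16N^{15}$. The sample size in Section C.3 will satisfy $p\le n\le N^{C_0}$, with $C_0$ depending only on $m$. Choose the power of two $\tau$ so that
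$$g(N^{C_0})\le p/s=1/(3L\tau)\le2g(N^{C_0}).$$
For large $N$ this meets the conditions of Lemma 2. By Theorem 3, or by the projection games conjecture in case (H3), each of our assumptions implies that $\mathrm{LC}(\tau^2)$ has no randomized polynomial-time algorithm.

For Proposition 2, take $\alpha=1/L$ and let $X$ have rows $\mathcal R$. In case (i), $\theta=Xb^*$ is an admissible input. In case (ii), (11) and Lemma 4 show that every $b$ with
$$\|Xb-\theta\|_n^2\le2\kappa p\alpha^2\tau^2=2\kappa s^2/(9pL^4)$$
has at least $p/24$ nonzero entries. Since $L=O(\log p)$, checking the output of the supposed algorithm would decide $\mathrm{LC}(\tau^2)$. ∎

### C.3 An additive design

Put
$$d=p^2,\qquad n_1=\lceil d^{2m}p/(4s^2)\rceil,\qquad n=4pdn_1.$$
Then $p\le n^{1/4}$ and $n\asymp d^{2m+1}(p/s)^2$. Hence
$$\rho_n\asymp pd/n\asymp d^{-2m}s^2/p.\tag{12}$$

Let $\xi_t=(t-1/2)/d$ for $t=1,\ldots,d$. Draw independent uniform signs $\eta_{jt}$, for $j\le p$ and $t\le d$. For each $t$, each $a\in\mathcal R$ and each $\varsigma\in\{-1,1\}$, include $n_1$ copies of the design point
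$$x_j=\xi_t+\varsigma\,\eta_{jt}a_j/(4d)\qquad(j=1,\ldots,p).$$
Give this point the mean response $\varsigma\theta(a)$, and call the resulting mean vector $\mu$. The reduction can compute $\mu$ without knowing a labelling. It can therefore simulate $y=\mu+\varepsilon$ to the required precision.

Fix an infinitely differentiable odd function $\varphi$, supported in $(-1/2,1/2)$, with $\varphi(1/4)=1$. In case (i), define
$$f_j^0(x)=b_j^*\sum_{t=1}^d\eta_{jt}\,\varphi\{d(x-\xi_t)\}.$$
The summands have disjoint supports and $|b_j^*|\le\alpha L$. We may thus choose a rational $\alpha\asymp d^{-m}/L$, with constants depending only on $m$, such that $f^0\in\mathcal F(p,s,m)$.

At the design point indexed by $(t,a,\varsigma)$, we have $f_j^0(x_j)=\varsigma a_jb_j^*$. So $f^0=\mu$ on the design, and the simulated data follow model (1) exactly.

### C.4 No parsimonious fit exists in case (ii)

Let $h=\sum_jh_j$ be any additive function. Put
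$$v_{jt}=\tfrac12\big[h_j\{\xi_t+1/(4d)\}-h_j\{\xi_t-1/(4d)\}\big],\qquad b_t=(\eta_{jt}v_{jt})_{j\le p}.$$
Since $a_j\in\{0,\pm1\}$, the part of $h$ that is odd in $\varsigma$ equals $\varsigma a^\top b_t$. The vector $\mu$ is odd in $\varsigma$. Discarding the even part and using (11),
$$\|h-\mu\|_n^2\ge\frac1{2d}\sum_{t=1}^d\mathcal E(b_t).$$

Suppose that $\|h-\mu\|_n^2\le\kappa p\alpha^2\tau^2$. Then Lemma 4 applies for at least half of the values of $t$, and so
$$\sum_{t,l}\Big|\sum_q\eta_{(l,q),t}\operatorname{sign}(v_{(l,q),t})\Big|\ge pd/48.\tag{13}$$

Fix a pattern $\operatorname{sign}(v)\in\{0,\pm1\}^{pd}$. Take a union bound over the signs of the $rd$ inner sums and apply Hoeffding's inequality. The probability of (13) over $\eta$ is at most $2^{rd}\exp(-pd/4608)$.

We now count the patterns produced by fits with at most
$$k_0=\lfloor pd/\{10^4(B+2)\log n\}\rfloor$$
terms. There are at most $(pn^B)^{k_0}$ ways to choose the terms. For each choice, $v$ ranges over a subspace of $\mathbb R^{pd}$ of dimension at most $k_0$. This subspace does not depend on $\eta$.

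An arrangement of $pd$ hyperplanes in $\mathbb R^{k_0}$ has at most $\sum_{i\le k_0}2^i\binom{pd}{i}\le(2pd+1)^{k_0}$ faces. So there are at most $n^{(B+2)k_0}\le\exp(10^{-4}pd)$ patterns in all. As $rd=pd/Q$, the probability that any of them satisfies (13) is at most
$$\exp\{pd\,(10^{-4}+Q^{-1}\log2-1/4608)\}\to0.$$

With probability tending to one, therefore,
$$\|h\|_0\le k_0\quad\text{implies}\quad\|h-\mu\|_n^2>\kappa p\alpha^2\tau^2.\tag{14}$$

We have $\tau=s/(3Lp)$ and $L=O(\log n)$. By (12), there is $c_2=c_2(m,B)>0$ such that, for large $N$,
$$\min\{\kappa p\alpha^2\tau^2,\ k_0/(2n)\}\ge\Delta,\qquad\text{where }\Delta=c_2\rho_n/\log^4n.\tag{15}$$

### C.5 Proof of Theorem 4

Take $c=c_2/20$.

For part (a), suppose that an estimator violates the conclusion. Given a label cover instance, build the design above, simulate $y$ and run the estimator. Accept if
$$\|\hat f-\mu\|_n^2+\|\hat f\|_0/n\le\Delta/2.$$
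This takes polynomial time. The slack between $\Delta/2$ and $\Delta$ absorbs rounding errors.

If the value is $1$, then with probability tending to one the data follow (1) with $f^0\in\mathcal F(p,s,m)$. For large $N$ the expected loss is then below $\Delta/20$. By Markov's inequality we accept with probability at least $0.9-o(1)$.

If the value is at most $\tau^2$, then (14) and (15) show that, with probability tending to one, every possible output is rejected. We have decided $\mathrm{LC}(\tau^2)$ in randomized polynomial time, a contradiction.

For part (b), take $\mathcal D_n=\{\psi_1,\ldots,\psi_n\}$, and accept if $\|\hat f-\mu\|_n^2\le\Delta/2$. The case of value $1$ is unchanged. Suppose the value is at most $\tau^2$, and consider any $K$.

If $\dim V_K\le k_0$, then $P_Ky$ agrees on the design with a fit that has at most $k_0$ terms. By (14) and (15), its error exceeds $\Delta$.

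If $\dim V_K>k_0$, use $\|P_Ky-\mu\|_n^2\ge\|P_K\varepsilon\|_n^2$. A chi-squared variable with $D$ degrees of freedom falls below $D/2$ with probability at most $e^{-D/16}$. There are $(n+1)^p$ choices of $K$, and $(n+1)^pe^{-k_0/16}\to0$ because $d=p^2$. With probability tending to one, all these fits therefore have error at least $k_0/(2n)\ge\Delta$.

Every choice of $K$ is rejected, which gives the same contradiction. ∎

## References

Arora, S., Babai, L., Stern, J. & Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.* **54**, 317–331.

Arora, S., Lund, C., Motwani, R., Sudan, M. & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM* **45**, 501–555.

Birgé, L. & Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

Charikar, M., Chen, K. & Farach-Colton, M. (2004). Finding frequent items in data streams. *Theoret. Comput. Sci.* **312**, 3–15.

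Dinur, I. & Steurer, D. (2014). Analytical approach to parallel repetition. In *Proc. 46th ACM Symposium on Theory of Computing*.

Ferrere, B., Gamboa, F. & Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Foster, D., Karloff, H. & Thaler, J. (2015). Variable selection is hard. In *Proc. 28th Conference on Learning Theory*.

Guruswami, V., Raghavendra, P., Saket, R. & Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms* **12**.

Haris, A., Shojaie, A. & Simon, N. (2019). Nonparametric regression with adaptive truncation via a convex hierarchical penalty. *Biometrika* **106**, 87–107. arXiv:1611.09972.

Hirahara, S. (2022). NP-hardness of learning programs and partial MCSP. In *Proc. 63rd IEEE Symposium on Foundations of Computer Science*.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* **17**, 301–315.

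Micchelli, C. A., Morales, J. M. & Pontil, M. (2013). Regularizers for structured sparsity. *Adv. Comput. Math.* **38**, 455–489.

Moshkovitz, D. (2015). The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory Comput.* **11**, 221–235.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Raskutti, G., Wainwright, M. J. & Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* **13**, 389–427.

Ravikumar, P., Lafferty, J., Liu, H. & Wasserman, L. (2009). Sparse additive models. *J. R. Statist. Soc. B* **71**, 1009–1030.

Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.* **27**, 763–803.

Rhee, C.-H. & Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63**, 1026–1043.

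Sadhanala, V. & Tibshirani, R. J. (2019). Additive models with trend filtering. *Ann. Statist.* **47**, 3032–3068.

Suzuki, T. (2012). PAC-Bayesian bound for Gaussian process regression and multiple kernel additive model. In *Proc. 25th Conference on Learning Theory*.

Tan, Z. & Zhang, C.-H. (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* **47**, 2567–2600.

Yang, Y. & Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.* **43**, 652–674.

Yao, Y. & Zhang, C.-H. (2020). Adaptive estimation in high-dimensional additive models with multi-resolution group lasso. arXiv:2011.06765.

Zhang, Y., Wainwright, M. J. & Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proc. 27th Conference on Learning Theory*.
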